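# Gap-Independent Convergence of Restarted GMRES on Singular Systems That Are Definite on Their Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Let GMRES($k$), or the equivalent restarted GCR method, be applied to $\min_x\|b-Ax\|_2$, where $A\in\mathbf R^{n\times n}$ may be singular and nonsymmetric. Assume that $A$ is positive definite on its range $\mathcal R(A)$, and that $\mathcal N(A)=\mathcal N(A^{\mathrm T})$ or $b\in\mathcal R(A)$. Hayami and Sugihara showed that the residuals then converge to the least squares residual. Their rate degenerates when $A$ approaches a matrix of lower rank. We ask whether the convergence itself degenerates.

We show that it does not, provided that $c=\min_{0\ne v\in\mathcal R(A)}(v,Av)/\|Av\|_2^2$ stays away from zero. Let $e_j$ and $r_j^1$ be the $\mathcal R(A)$ components of the error and the residual after $j$ cycles. For every $k$, the product $\|e_j\|_2\|r_j^1\|_2$ is nonincreasing, and $\|r_j^1\|_2\le1.5\,\|e_0\|_2/(kc\,j^{1/4})$.

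For $k=1$, with no further assumption on $A$, the error never exceeds a universal multiple of the initial error, and the worst-case residual is exactly of order $\|e_0\|_2/(kc\sqrt j)$. The same holds for all $k$ if $A$ is normal on its range. For $k\ge2$ and nonnormal $A$, the optimal exponent is only located between $1/4$ and $1/2$.

Finally, we prove that the Neumann convection-diffusion matrix of Hayami and Sugihara is definite on its range for every $n$ when the cell Péclet number is less than one.

**Key words:** GMRES($k$) method – GCR($k$) method – singular systems – least squares problems – sublinear convergence – error bounds

**Mathematics Subject Classification:** 65F10, 65F20, 15A60

## 1 Introduction

Consider the least squares problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|,\tag{1.1}$$

where $A\in\mathbf R^{n\times n}$ may be singular and $b\in\mathbf R^n$.

Brown and Walker [2] determined when GMRES [16] solves (1.1) for all data. Hayami and Sugihara [11] split the iteration into components in $\mathcal R(A)$ and $\mathcal R(A)^\perp$, and used this to treat the restarted methods; see also [10, 14]. Let $A_{11}$ represent the restriction of $A$ to $\mathcal R(A)$, and let $M(A_{11})$ be its symmetric part. They proved that restarted GCR converges without breakdown for all $b$ and $x_0$ exactly when $\mathcal N(A)=\mathcal N(A^{\mathrm T})$ and $M(A_{11})$ is definite. For $b\in\mathcal R(A)$, the second condition suffices.

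The rate in [11] comes from the bound of Eisenstat, Elman and Schultz [5]. In the positive definite case, Starke's refinement [17] says that each cycle multiplies the squared norm of the $\mathcal R(A)$ component of the residual by at most

$$1-c\,\lambda_{\min}(M(A_{11})),\qquad c:=\lambda_{\min}(M(A_{11}^{-1})).\tag{1.2}$$

For later developments, see [6, 13]. We call $\lambda_{\min}(M(A_{11}))$ the gap. The gap tends to zero when $A$ approaches a matrix of lower rank, although the limit may satisfy the same convergence conditions. The constant $c$ need not tend to zero. For instance, $c\ge1/2$ whenever $A=I-T\ne0$ with $\|T\|\le1$.

This suggests a question. Is the convergence established in [11] uniform over all dimensions, ranks and gaps, once $c$ is fixed? If so, what is the rate?

For symmetric semidefinite matrices, gap-independent bounds are classical [9], and the conjugate residual error decreases monotonically [7]. For nonsymmetric matrices, $j$ Richardson steps of length $c$ give a residual of order $\|e_0\|/(c\sqrt j)$, where $e_0$ is the initial error [3]. The bound for Halpern's iteration [12] covers a single GMRES cycle.

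These results do not settle the restarted case. A cycle reduces the residual at least as much as a Richardson step from the same point, but it can increase the error, and the next cycle starts from the larger error. We know of no earlier gap-independent rate for restarted GMRES on this class, even for $k=1$.

In this paper, we answer the first question affirmatively for every $k$. We determine the order of the worst-case residual for $k=1$, and for all $k$ when $A_{11}$ is normal. In the remaining case, our upper and lower bounds have the exponents $1/4$ and $1/2$.

Section 2 analyses one cycle, and derives the general bound, the normal case and the lower bound. Section 3 treats $k=1$. Section 4 applies the results to the two boundary value problems of [11].

We work in exact arithmetic and use the following notation.

- $\|\cdot\|$, $\|\cdot\|_F$: the Euclidean (or spectral) norm and the Frobenius norm.
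- $\langle v_1,\dots,v_i\rangle$: the span of $v_1,\dots,v_i$.
- $\mathcal R(X)$, $\mathcal N(X)$: the range and null space of $X$.
- $M(X):=(X+X^{\mathrm T})/2$.

## 2 Convergence analysis of GMRES($k$)

### 2.1 GMRES($k$) on singular systems

Let the columns of $Q_1$ and $Q_2$ be orthonormal bases of $\mathcal R(A)\neq\{0\}$ and $\mathcal R(A)^\perp$. As in [11], put

$$v^i:=Q_i^{\mathrm T}v,\qquad A_{11}:=Q_1^{\mathrm T}AQ_1,\qquad A_{12}:=Q_1^{\mathrm T}AQ_2 .$$

Then $A_{12}=0$ if and only if $\mathcal N(A)=\mathcal N(A^{\mathrm T})$ [11, Theorem 2.5]. Our standing assumption is the following.

**(D)** $M(A_{11})$ is positive definite, and $A_{12}=0$ or $b\in\mathcal R(A)$.

The negative definite case is covered by changing the signs of $A$ and $b$. Under (D), the constant in (1.2) equals

$$c=\min_{0\ne v\in\mathcal R(A)}\frac{(v,Av)}{\|Av\|^2}>0 .$$

The index $j$ counts cycles. With $r_j=b-Ax_j$, the next iterate is $x_{j+1}=x_j+q(A)r_j$, where the polynomial $q$ of degree less than $k$ minimizes $\|r_{j+1}\|$. In the indexing of [11], these are also the iterates of GCR($k-1$). The method stops if a least squares solution is reached, that is, if $r_j^1=0$.

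**Lemma 2.1** *Under* (D), *$x_j^1$ and $r_j^1$ are the iterates and residuals of GMRES($k$) for $A_{11}x^1=b^1-A_{12}x_0^2$.*

**Proof.** We have $r_j^2=b^2$ and $A_{12}b^2=0$. Hence $A^ir_j=Q_1A_{11}^ir_j^1$ for $i\ge1$, so that

$$x_{j+1}^1=x_j^1+q(A_{11})r_j^1,\qquad x_{j+1}^2=x_j^2+q(0)b^2 .$$

Thus $A_{12}x_j^2$ is constant. Since $\|r_{j+1}\|^2=\|r_{j+1}^1\|^2+\|b^2\|^2$, the two minimization problems agree. $\square$

Define the error by $e_j:=A_{11}^{-1}r_j^1$. If $A_{12}=0$, then $\|e_j\|$ is the distance from $x_j$ to the set of least squares solutions. If $b\in\mathcal R(A)$, it is the distance to the unique solution in $x_0+\mathcal R(A)$.

In the rest of Sections 2 and 3, outside the statements of the theorems, we write $A$ for $A_{11}$ and $r_j$ for $r_j^1$. Thus $M(A)$ is positive definite and $r_j=Ae_j$.

### 2.2 Decomposition of a cycle

Consider one cycle, leading from $r=Ae$ to $r_+=Ae_+\ne0$. Let $\mathcal W:=\langle Ar,\dots,A^kr\rangle$. The vectors $r,Ar,\dots,A^kr$ are independent, since otherwise $r\in\mathcal W$ and $r_+=0$.

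Scale $r$ so that $\|r_+\|=1$, and let the columns of $W$ be an orthonormal basis of $\mathcal W$. Since $r_+\perp\mathcal W$ and $A^{-1}\mathcal W\subset\langle r_+\rangle\oplus\mathcal W$, we can write

$$r=r_++Wd,\qquad A^{-1}W=r_+\ell^{\mathrm T}+WG,\qquad e_+=\tau r_++Wf+w,$$

where $G\in\mathbf R^{k\times k}$ and $w$ is orthogonal to $r_+$ and $\mathcal W$. Put

$$\delta:=\|d\|,\qquad \sigma:=\operatorname{tr}G,\qquad Z:=\sigma^2-\operatorname{tr}G^2 .$$

Then $\|r\|^2=1+\delta^2$. The matrix $G$ does not depend on the scaling of $r$.

**Lemma 2.2** *We have $r_+=p(A)r$ with $p(z)=\det(I-zG)$, and*

$$\ell^{\mathrm T}d=\sigma,\qquad 2\ell^{\mathrm T}Gd=2\sigma^2-Z.\tag{2.1}$$

**Proof.** Let $X:=G-d\ell^{\mathrm T}$, so that $A^{-1}W=r\ell^{\mathrm T}+WX$. If $Wy=\sum_{i=1}^ka_iA^ir$, comparison of coefficients gives

$$\ell^{\mathrm T}y=a_1,\qquad WXy=\sum_{i=2}^ka_iA^{i-1}r .$$

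Hence $X$ is nilpotent, and $\operatorname{tr}X=\operatorname{tr}X^2=0$ is (2.1). Taking $y=d$, we have $a_i=\ell^{\mathrm T}X^{i-1}d$. Therefore

$$\det(I-zG)=1-z\ell^{\mathrm T}(I-zX)^{-1}d=1-\sum_{i=1}^ka_iz^i.\qquad\square$$

The determinant formula is the familiar statement that the harmonic Ritz values are the roots of $p$. The use of $\operatorname{tr}X^2=0$ to compare symmetric and skew parts is borrowed from the theory of Volterra operators [8].

The compression of $A^{-1}$ to $\langle r_+\rangle\oplus\mathcal W$ is

$$\begin{bmatrix}\tau&\ell^{\mathrm T}\\ f&G\end{bmatrix},$$

and its symmetric part is at least $cI$. Let $H:=M(G)$, $S:=G-H$ and $g:=f+\ell$. It follows that $\tau\ge c$, $\sigma\ge kc$, $\|H\|_F\le\sigma$, and

$$(g^{\mathrm T}y)^2\le4\tau\,y^{\mathrm T}Hy\quad\text{for all }y,\qquad \|g\|^2\le4\sigma\tau.\tag{2.2}$$

Moreover,

$$Z=Z_1+\|S\|_F^2,\qquad Z_1:=\sigma^2-\|H\|_F^2\ge0.\tag{2.3}$$

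Finally, put $u:=f+Gd$. From $e=e_++A^{-1}Wd$ and (2.1), we obtain

$$\|e\|^2=(\tau+\sigma)^2+\|u\|^2+\|w\|^2,\qquad \|e_+\|^2=\tau^2+\|f\|^2+\|w\|^2.\tag{2.4}$$

**Lemma 2.3** *For any scaling of $r$, and with $D:=\|r_+\|^{-2}-\|r\|^{-2}$, the following hold.*

1. $\|e_+\|^2\le2\|e\|^2$ *and* $(k+1)c\,\|r_+\|\le\|e\|$.
2. $k^2c^2\le\sigma^2\le5\|e\|^2D$.
3. $\|G\|_F^2\le39\|e\|^2D$.

**Proof.** Take $\|r_+\|=1$, so that $D=\delta^2/(1+\delta^2)$. By (2.1), $2\ell^{\mathrm T}f=2\ell^{\mathrm T}u-2\sigma^2+Z$. Substituting this in $\|g\|^2=\|f+\ell\|^2$ gives

$$\|f\|^2+\|u+\ell\|^2+Z=\|g\|^2+2\sigma^2+\|u\|^2 .$$

Hence, by (2.2),

$$\tau^2+\|f\|^2+\|u+\ell\|^2+Z\le2(\tau+\sigma)^2+\|u\|^2.\tag{2.5}$$

Part 1 follows from (2.4), (2.5) and $\tau+\sigma\ge(k+1)c$.

From (2.5) we also get $Z\le2\|e\|^2$ and

$$\|\ell\|^2\le2\|u\|^2+2\|u+\ell\|^2\le4\|e\|^2 .$$

Thus $\sigma=\ell^{\mathrm T}d\le2\delta\|e\|$, while $\sigma\le\|e\|$ by (2.4). Since $\min(a\delta^2,a')\le(a+a')D$ for $a,a'\ge0$, part 2 follows.

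By (2.3), $\|G\|_F^2\le\sigma^2+Z\le3\|e\|^2$. By (2.1), we also have

$$\|G\|_F^2\le3\sigma^2-2\ell^{\mathrm T}Gd\le3\delta^2\|\ell\|^2+2\delta\|\ell\|\|G\|_F .$$

Hence $\|G\|_F\le3\delta\|\ell\|\le6\delta\|e\|$. The two bounds give part 3. $\square$

### 2.3 Convergence theorem for arbitrary $k$

Part 1 of Lemma 2.3 would allow the error to grow exponentially with the number of cycles. The next theorem limits its growth by the decrease of the residual.

**Theorem 2.4** *Under* (D), *for every $k\ge1$ and $j\ge0$,*

$$\|e_{j+1}\|\,\|r_{j+1}^1\|\le\|e_j\|\,\|r_j^1\| .$$

**Proof.** We may assume $\|r_+\|=1$, and have to show $\|e_+\|^2\le(1+\delta^2)\|e\|^2$. For $\delta\ge1$, this follows from Lemma 2.3. Let $\delta<1$.

Substituting $f=g-\ell$ in (2.4) and using (2.1), we find

$$\Delta:=\|e_+\|^2-\|e\|^2=\sigma^2-Z-2\sigma\tau-2g^{\mathrm T}Gd-\|Gd\|^2 .$$

Since $d^{\mathrm T}u=g^{\mathrm T}d+d^{\mathrm T}Gd-\sigma$, we have

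$$\delta^2\|u\|^2\ge(d^{\mathrm T}u)^2\ge\sigma^2-2\sigma g^{\mathrm T}d-2\sigma d^{\mathrm T}Gd .$$

Adding $\delta^2(\tau+\sigma)^2\ge\delta^2\sigma^2+2\delta^2\sigma\tau$, we obtain

$$\delta^2\|e\|^2-\Delta\ \ge\ Z+2(1+\delta^2)\sigma\tau+2g^{\mathrm T}(G-\sigma I)d+\|(G-\sigma I)d\|^2.\tag{2.6}$$

We estimate the third term. Since $S$ is real and skew-symmetric, $\|S\|^2\le\|S\|_F^2/2$. Thus (2.2) gives

$$|g^{\mathrm T}Sd|\le\delta\sqrt{2\sigma\tau}\,\|S\|_F .$$

Each eigenvalue $\lambda$ of $H$ satisfies $2\lambda(\sigma-\lambda)\le Z_1$, and hence $\lambda(\sigma-\lambda)^2\le\sigma Z_1/2$. Taking $y=(H-\sigma I)d$ in (2.2) gives

$$|g^{\mathrm T}(H-\sigma I)d|\le\delta\sqrt{2\sigma\tau Z_1}.$$

By (2.3), therefore,

$$2|g^{\mathrm T}(G-\sigma I)d|\le4\delta\sqrt{\sigma\tau Z}\le Z+4\delta^2\sigma\tau .$$

As $\delta<1$, the right-hand side of (2.6) is nonnegative. $\square$

**Remark** No smaller power of the residual norm can be used. Let $k=1$ and

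$$A^{-1}=\begin{bmatrix}\tau&1/\delta\\-1/\delta&1\end{bmatrix},\qquad r=\begin{bmatrix}1\\ \delta\end{bmatrix},\qquad\tau,\delta>0 .$$

Then $Ar=(0,\delta)^{\mathrm T}$ and $r_+=(1,0)^{\mathrm T}$. As $\tau\to0$, $\|e_+\|^2/\|e\|^2$ tends to $(1-\delta^2+\delta^4)^{-1}$. Taking $\delta$ small shows that $\|e\|\|r\|^\gamma$ can increase for every $\gamma<1$.

We now combine the monotone product with a lower bound for the progress in each cycle. This pattern of argument is familiar from greedy approximation [4].

**Theorem 2.5** *Under* (D), *for all $k,j\ge1$,*

$$\|r_j^1\|\le\Big(\frac5j\Big)^{1/4}\frac{\|e_0\|}{kc}.$$

**Proof.** Assume $r_j\ne0$. Put $\rho_i:=\|r_i\|^{-2}$ and $\Gamma:=\|e_1\|^2\|r_1\|^2$. Part 1 of Lemma 2.3 gives

$$\rho_1^2\ge\frac{(kc)^4}{\|e_0\|^4},\qquad\Gamma\le\frac{2\|e_0\|^4}{(kc)^2}.$$

For $1\le i<j$, Theorem 2.4 gives $\|e_i\|^2\le\Gamma\rho_i$. Hence, by part 2 of Lemma 2.3,

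$$k^2c^2\le5\Gamma\rho_i(\rho_{i+1}-\rho_i)\le\tfrac52\Gamma(\rho_{i+1}^2-\rho_i^2).$$

Summation yields $\rho_j^2\ge j(kc)^4/(5\|e_0\|^4)$. $\square$

The rate improves if the errors are known to be bounded. Indeed, summing part 2 of Lemma 2.3 directly gives

$$\|r_j\|\le\frac{\sqrt5\,\max_{i<j}\|e_i\|}{kc\sqrt j}.\tag{2.7}$$

### 2.4 Convergence theorem for normal $A_{11}$

**Theorem 2.6** *There is a universal constant $C$ such that, if* (D) *holds and $A_{11}$ is normal, then for all $k,j\ge1$,*

$$\|e_j\|\le C\|e_0\|,\qquad \|r_j^1\|\le\frac{\sqrt5\,C\|e_0\|}{kc\sqrt j}.$$

**Proof.** We use $|1-\zeta|^2\le\exp(-2\operatorname{Re}\zeta+|\zeta|^2)$, Lemma 2.2, and Schur's inequality for the eigenvalues of $G$. For $\operatorname{Re}z\ge0$, they show that the polynomial of each cycle satisfies

$$|p(z)|^2\le\exp(-2\sigma\operatorname{Re}z+\|G\|_F^2|z|^2)\le\exp(\|G\|_F^2|z|^2).$$

Assume $e_0\ne0$, and let $N\le j$ maximize $\|e_N\|$. By part 3 of Lemma 2.3, the sum of $\|G\|_F^2$ over the first $N$ cycles is at most $39\|e_N\|^2/\|r_N\|^2$.

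Split $e_N$ into orthogonal spectral components, according as $|\lambda|^2\le2\|r_N\|^2/\|e_N\|^2$ or not. The first has squared norm at most $\exp(78)\|e_0\|^2$. The second has squared norm at most $\|e_N\|^2/2$, since $r_N=Ae_N$. Hence $\|e_N\|^2\le2\exp(78)\|e_0\|^2$. The residual bound follows from (2.7). $\square$

### 2.5 A lower bound

**Theorem 2.7** *For all $k,j\ge1$ and $c>0$, there is a singular system satisfying* (D), *with $A$ normal and with this value of $c$, for which $e_0\ne0$ and*

$$\|r_j^1\|\ge\frac{\|e_0\|}{(k+1)c\sqrt{3j}}.$$

**Proof.** It suffices to construct the nonsingular block and border it with zeros. By scaling, we may take $c=1/2$.

Let $R$ be the plane rotation through $\vartheta\in(0,\pi]$, where $s:=\sin(\vartheta/2)=j^{-1/2}$. On $(\mathbf R^2)^{k+1}$, define

$$V(y_0,\dots,y_k):=(Ry_k,y_0,\dots,y_{k-1}),\qquad A:=I-V .$$

The matrix $V$ is orthogonal and does not have the eigenvalue $1$. Thus $A$ is normal and $M(A^{-1})=I/2$.

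Take $r_0=(y,0,\dots,0)$ with $\|y\|=1$. A cycle minimizes $\|\sum_{i=0}^ka_iV^ir\|$ subject to $\sum a_i=1$. Since $r_0,\dots,V^kr_0$ are orthonormal,

$$r_1=\frac1{k+1}\sum_{i=0}^kV^ir_0,\qquad\|r_1\|^2=\frac1{k+1}.$$

From $(I-V^{k+1})e_0=(k+1)r_1$, we get $\|r_1\|=2s\|e_0\|/(k+1)$.

For $0\le i\le k$, counting terms gives $(r_1,V^ir_1)=\|r_1\|^2-2s^2i/(k+1)^2$. With the partial sums $\bar a_m:=a_0+\dots+a_m$, we have

$$\sum_{i,l}a_ia_l|i-l|=2\sum_{m=0}^{k-1}\bar a_m(1-\bar a_m)\le\frac k2 .$$

Hence $\|r_2\|^2\ge(1-s^2)\|r_1\|^2$.

For normal matrices, the ratios $\|r_{i+1}\|/\|r_i\|$ are nondecreasing, as shown by Vecharynski and Langou [18]. Indeed, if $r_{i+1}=p(A)r_i$, then

$$\|r_i\|^2=(r_i,p(A)r_{i-1})\le\|p(A)^{\mathrm T}r_i\|\|r_{i-1}\|=\|r_{i+1}\|\|r_{i-1}\| .$$

Thus $\|r_j\|^2\ge(1-1/j)^{j-1}\|r_1\|^2\ge\|r_1\|^2/3$. $\square$

## 3 Convergence analysis of GMRES(1)

We now let $k=1$ and drop the assumption of normality. The iteration is

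$$e_{j+1}=(I-\alpha_jA)e_j,\qquad\alpha_j=\frac{(r_j,Ar_j)}{\|Ar_j\|^2}>0 .$$

By Lemma 2.2, $\sigma=\alpha_j$. Put $\bar e_j:=\max_{i\le j}\|e_i\|$. As long as $r_j\neq0$, orthogonality and part 2 of Lemma 2.3 give

$$\alpha_j^2\|Ar_j\|^2=\|r_j\|^2-\|r_{j+1}\|^2,\qquad\sum_{i<j}\alpha_i^2\le\frac{5\bar e_j^2}{\|r_j\|^2}.\tag{3.1}$$

The remark in Section 2.3 shows that the one-cycle inequality cannot be improved by lowering the exponent. We therefore argue over the whole iteration, in two stages. If the error has grown greatly, the sum of the relevant step lengths must be bounded. But steps with a bounded sum cannot produce such growth.

### 3.1 Comparison with the matrix exponential

The spectral projectors of Section 2.4 will be replaced by rational functions of $A$. We use von Neumann's inequality [15] in the following form: if $M(A)$ is positive definite and $\phi$ is bounded and holomorphic in $\operatorname{Re}z>0$, then

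$$\|\phi(A)\|\le\sup_{\operatorname{Re}z>0}|\phi(z)| .$$

In particular, $\|\exp(-sA)\|\le1$ for $s\ge0$. Define

$$\Pi_j(x):=\prod_{i<j}(1+\alpha_i^2x^2).$$

**Lemma 3.1** *Let $\phi$ be a real rational function with $|\phi(z)|\le1$ and $|z\phi(z)|\le1$ for $\operatorname{Re}z>0$. Let $\Lambda>0$, let $m\ge1$ be an integer, and put $F:=\phi(A/\Lambda)^m$. Then*

$$\|Fe_j\|^2\le\Pi_j(2\Lambda)\max\big(\|e_0\|^2,\ 4^{-m}\bar e_j^2\big).$$

**Proof.** For $0\le l\le m$, we have $\|A^lF\|\le\Lambda^l$. Put $v_{i,l}:=(2\Lambda)^{-2l}\|A^lFe_i\|^2$. Then $v_{0,l}\le\|e_0\|^2$, and $v_{i,m}\le4^{-m}\bar e_j^2$ for $i\le j$.

Since $\|(I-\alpha A)y\|^2\le\|y\|^2+\alpha^2\|Ay\|^2$ for $\alpha\ge0$,

$$v_{i+1,l}\le v_{i,l}+4\Lambda^2\alpha_i^2\,v_{i,l+1}\qquad(l<m).$$

By induction on $i\le j$, every $v_{i,l}$ is at most $\Pi_i(2\Lambda)\max(\|e_0\|^2,4^{-m}\bar e_j^2)$. Take $i=j$ and $l=0$. $\square$

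The next proof uses a standard estimate for Padé approximations of the exponential; compare [1].

**Lemma 3.2** *Let $\theta>0$ satisfy $\sum_{i<j}\alpha_i^2\le\theta^2$, and let $\mu\ge1$ be an integer. For $s\ge4\mu^3\theta$,*

$$\|\exp(-sA)e_j\|\le\frac{2\theta\|r_j\|+\bar e_j}{\mu}+\exp(2\mu^6)\|e_0\| .$$

**Proof.** It suffices to take $s=4\mu^3\theta$. Let $\phi(z):=(1+z+z^2/2)^{-1}$. Its poles lie in the left half-plane, and on the imaginary axis

$$|\phi(\mathrm i\omega)|^{-2}=1+\omega^4/4\ge\max(1,\omega^2).$$

By the maximum principle, $\phi$ satisfies the assumptions of Lemma 3.1. Moreover,

$$\phi(z)-\exp(-z)=\phi(z)\int_0^z\tfrac12\zeta^2\exp(-\zeta)\,\mathrm d\zeta .$$

Hence, for $\operatorname{Re}z>0$,

$$|\phi(z)^m-\exp(-mz)|\le\min(2,\ m|z|^3/6)\le m^{1/3}|z| .$$

Choose $\Lambda=\mu^3/\theta$ and $m=4\mu^6$, so that $m/\Lambda=s$. Applying von Neumann's inequality to the last difference divided by $z$ gives

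$$\|(F-\exp(-sA))e_j\|\le\frac{m^{1/3}}{\Lambda}\|Ae_j\|\le\frac{2\theta\|r_j\|}{\mu}.$$

Since $\Pi_j(2\Lambda)\le\exp(4\mu^6)$, Lemma 3.1 gives

$$\|Fe_j\|\le\exp(2\mu^6)\big(\|e_0\|+2^{-4\mu^6}\bar e_j\big)\le\exp(2\mu^6)\|e_0\|+\bar e_j/\mu.\qquad\square$$

**Lemma 3.3** *For $i\le j$ and $s=\alpha_i+\dots+\alpha_{j-1}$,*

$$\|e_j-\exp(-sA)e_i\|\le\frac12\Big(\sum_{l<j}\alpha_l^2\Big)^{1/2}\big(\|r_i\|^2-\|r_j\|^2\big)^{1/2}.$$

**Proof.** Taylor's formula gives $\|e_{l+1}-\exp(-\alpha_lA)e_l\|\le\frac12\alpha_l^2\|Ar_l\|$. The exponentials are contractions, so these errors may be added over $i\le l<j$. Now apply the Cauchy–Schwarz inequality and (3.1). $\square$

### 3.2 Convergence theorem for $k=1$

Call $\gamma\in[0,1]$ *admissible* if there is a constant $C_\gamma\ge1$ such that

$$\|e_j\|\|r_j\|^\gamma\le C_\gamma\|e_0\|\|r_0\|^\gamma\tag{3.2}$$

for every dimension, every $A$ with $M(A)$ positive definite, every $e_0$ and every $j$. Any iterate can serve as a starting point, so the index $0$ may then be replaced by any $i\le j$. By Theorem 2.4, $\gamma=1$ is admissible.

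**Lemma 3.4** *If $\gamma\in[1/6,1]$ is admissible, then so is $\gamma':=\gamma-1/6$.*

**Proof.** Fix $J$ and assume $e_0\ne0$. Let $N\le J$ maximize $\|e_N\|\|r_N\|^{\gamma'}$. Multiplying $A$ or $e_0$ by a positive number does not affect (3.2), so we may assume $\|e_N\|=\|r_N\|=1$. Since $\|r_0\|\ge1$, it suffices to bound $\|e_0\|$ from below by a positive number depending only on $C_\gamma$.

For $j\le N$, put $t_j:=1/\|r_j\|$. These numbers are nondecreasing and at most $1$. The admissibility of $\gamma$, the choice of $N$, and (3.1) give

$$\frac{t_j^\gamma}{C_\gamma}\le\|e_j\|\le\bar e_j\le t_j^{\gamma'}\le1,\qquad\sum_{i<j}\alpha_i^2\le5t_j^{2+2\gamma'}.\tag{3.3}$$

For $j<N$, we also have $\alpha_j\|r_j\|=\|e_j-e_{j+1}\|\le2$, so that

$$\alpha_j\le2t_j.\tag{3.4}$$

**(Step 1)** We show that there is a constant $K$, depending only on $C_\gamma$, with the following property. For each $t_*\in(0,1)$, there is $\eta>0$, depending only on $t_*$ and $C_\gamma$, such that

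$$\|e_0\|\le\eta\quad\Longrightarrow\quad\sum_{j<N,\ t_j>t_*}\alpha_j\le K.\tag{3.5}$$

Let $t$ be one of $1,\frac12,\frac14,\dots$ with $t>t_*$, and put

$$\mu:=\lceil72C_\gamma t^{-1/6}\rceil,\qquad\theta:=\sqrt5\,t^{1+\gamma'}.$$

Only finitely many $t$ occur. We can therefore choose $\eta$ so that $\exp(2\mu^6)\eta\le t^\gamma/(6C_\gamma)$ for all of them. Assume $\|e_0\|\le\eta$.

Consider the indices $j<N$ with $t/2<t_j\le t$. For these, $\|r_j\|^2\in[t^{-2},4t^{-2})$. Dividing this interval into $3\mu^2$ equal parts divides the indices into at most $3\mu^2$ groups of consecutive integers.

Let $i$ and $j$ be the first and last indices of one group, and let $s=\alpha_i+\dots+\alpha_{j-1}$. Then

$$\|r_i\|<\frac2t,\qquad\|r_i\|^2-\|r_j\|^2\le\frac1{(\mu t)^2},\qquad\sum_{l<j}\alpha_l^2\le\theta^2 .$$

Suppose that $s\ge4\mu^3\theta$. Lemma 3.3, together with Lemma 3.2 applied at the index $i$, would give

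$$\|e_j\|\le\frac{\theta}{2\mu t}+\frac{4\theta/t+t^{\gamma'}}{\mu}+\exp(2\mu^6)\eta\le\frac{12\,t^{\gamma'}}{\mu}+\frac{t^\gamma}{6C_\gamma}\le\frac{t^\gamma}{3C_\gamma}.$$

But (3.3) gives $\|e_j\|\ge t^\gamma/(2C_\gamma)$, a contradiction.

Hence $s<4\mu^3\theta\le9\mu^3t$. Including $\alpha_j$ by (3.4), the steps of one group sum to at most $11\mu^3t$. The steps belonging to this value of $t$ therefore sum to at most

$$33\mu^5t\le33(73C_\gamma)^5\,t^{1/6}.$$

Summing over $t$ proves (3.5), with $K=33(73C_\gamma)^5/(1-2^{-1/6})$.

**(Step 2)** Choose an integer $m_1\ge4$ and then $t_*$ such that

$$\sum_{m=4}^{m_1}\frac1{8(m+1)}>\pi K,\qquad t_*:=(288m_1)^{-1/2}.$$

Let $\eta$ be given by Step 1. If $\|e_0\|>\eta$, we are done. Otherwise, put

$$\psi(x):=\sum_{j<N,\ t_j>t_*}\log(1+\alpha_j^2x^2).$$

Since $\int_0^\infty x^{-2}\log(1+\alpha^2x^2)\,\mathrm dx=\pi\alpha$, (3.5) gives

$$\int_0^\infty\psi(x)\,x^{-2}\,\mathrm dx\le\pi K .$$

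The function $\psi$ is nondecreasing. If $\psi(4m)>m/2$, then the interval $[4m,4m+4]$ contributes at least $1/(8(m+1))$ to this integral. Hence some integer $m\in[4,m_1]$ satisfies $\psi(4m)\le m/2$.

The indices $j<N$ with $t_j\le t_*$ form an initial segment. By (3.3) and (3.4), their squared step lengths sum to at most $9t_*^2$. Therefore

$$\log\Pi_N(4m)\le\frac m2+144m^2t_*^2\le m .$$

Now apply Lemma 3.1 with $\phi(z)=1/(1+z)$ and $\Lambda=2m$. Since $|1-\phi(z)^m|\le m|z|$ for $\operatorname{Re}z>0$, we have

$$\|e_N-Fe_N\|\le\frac m\Lambda\|r_N\|=\frac12 .$$

Consequently,

$$\frac14\le\|Fe_N\|^2\le\exp(m)\max\big(\|e_0\|^2,\ 4^{-m}\big).$$

For $m\ge4$, we have $\exp(m)4^{-m}<1/4$. Thus $\|e_0\|\ge\frac12\exp(-m_1/2)$, which completes the proof. $\square$

**Theorem 3.5** *There is a universal constant $C$ such that, under* (D), *GMRES(1) satisfies*

$$\|e_j\|\le C\|e_i\|\quad(0\le i\le j),\qquad\|r_j^1\|\le\frac{\sqrt5\,C\|e_0\|}{c\sqrt j}\quad(j\ge1).$$

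*Up to a universal factor, the residual bound is best possible for every $j$ and $c$.*

**Proof.** Starting from $\gamma=1$ and applying Lemma 3.4 six times, we find that $\gamma=0$ is admissible. This is the first inequality. The second follows from (2.7), and its sharpness from Theorem 2.7. $\square$

**Remark** The error bound does not involve $c$. It includes nonsingular systems with positive definite symmetric part, whatever their condition number and departure from normality.

## 4 Examples

We return to the two examples of [11]. They discretize $u''+\beta u'=f$ by centered differences on $n\ge3$ points with mesh width $h$. Let $P:=\beta h/2$, and call $|P|$ the cell Péclet number. We multiply the systems by $-h^2$, which does not change the iterates. The interior rows of $A$ are then

$$(Au)_i=-(1-P)u_{i-1}+2u_i-(1+P)u_{i+1}.$$

### 4.1 Periodic boundary condition

Here $A$ is circulant, so that $A_{12}=0$ and $A_{11}$ is normal. The nonzero eigenvalues are

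$$\lambda=2(1-\cos\omega)-2\mathrm iP\sin\omega,\qquad\omega=2\pi l/n,\quad1\le l<n .$$

The gap is $4\sin^2(\pi/n)$, and the largest value of $|\operatorname{Im}\lambda|/\operatorname{Re}\lambda$ is $|P|\cot(\pi/n)$. For fixed $P\ne0$, the gap thus closes as $n$ grows, and the spectrum approaches the imaginary axis tangentially. On the other hand,

$$\operatorname{Re}\frac1\lambda=\frac1{2(1-\cos\omega)+2P^2(1+\cos\omega)}\ge\frac14\qquad(|P|\le1).$$

For $|P|\le1$, Theorem 2.6 therefore gives $\|r_j^1\|\le4\sqrt5\,C\|e_0\|/(k\sqrt j)$ for all $n$, $k$ and $b$.

### 4.2 Neumann boundary condition

Here $(Au)_1=u_1-u_2$ and $(Au)_n=u_n-u_{n-1}$. For $P\ne0$, we have $A_{12}\neq0$. The definiteness of $M(A_{11})$ was decided in the report [11] for $n\le4$. We prove it for all $n$ when $|P|<1$.

**Theorem 4.1** *If $|P|<1$, then $M(A_{11})$ is positive definite and $c\ge1/12$, for every $n\ge3$.*

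**Proof.** Put $m:=n-1$ and $v_i:=u_{i+1}-u_i$ for $1\le i\le m$. Summation by parts gives

$$(u,Au)=\|v\|^2-P(u_{n-1}u_n-u_1u_2).\tag{4.1}$$

We show that $(u,Au)\ge\|v\|^2/2$ for $u\in\mathcal R(A)$. This is clear for $P=0$. Reversing the order of the unknowns changes the sign of $P$, so let $0<P<1$.

Put $q:=(1+P)/(1-P)$. The vector $y$ with

$$y_1=1,\qquad y_i=\frac{q^{i-2}}{1-P}\quad(2\le i\le m),\qquad y_n=q^{m-1}$$

satisfies $y^{\mathrm T}A=0$. Its partial sums are $Y_i=1+(q^{i-1}-1)/(2P)$ for $i\le m$, and $Y_n=Y_m+q^{m-1}$. Hence, for $1\le i\le m$,

$$Y_n-q^{m-i}Y_i=q^{m-1}-(q^{m-i}-1)\Big(1-\frac1{2P}\Big)\ge0 .$$

Thus $w_i:=Y_i/Y_n$ satisfies $0<w_i\le q^{i-m}$, and

$$\sum_{i<m}w_i^2\le\frac1{q^2-1}=\frac{(1-P)^2}{4P}.$$

For $u\in\mathcal R(A)$, the relation $y^{\mathrm T}u=0$ gives $u_n=\sum_{i=1}^mw_iv_i$. Since $|w_m-\frac12|\le\frac12$, the Cauchy–Schwarz inequality yields

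$$u_{n-1}u_n\le\Big(u_n-\frac{v_m}2\Big)^2\le\Big(\frac{(1-P)^2}{4P}+\frac14\Big)\|v\|^2 .$$

Also, $-u_1u_2\le v_1^2/4$. Substitution in (4.1) gives

$$(u,Au)\ge\Big(1-\frac{1+P^2}4\Big)\|v\|^2\ge\frac12\|v\|^2 .$$

A nonzero $u\in\mathcal R(A)$ is not constant, since it is orthogonal to a positive vector. Hence $v\ne0$, and $M(A_{11})$ is positive definite.

Finally, $Au$ is obtained from $v$ by a bidiagonal matrix whose absolute row sums are at most $2$ and whose absolute column sums are at most $3$. Thus $\|Au\|^2\le6\|v\|^2$, and $c\ge1/12$. $\square$

Consequently, for $|P|<1$ and $b\in\mathcal R(A)$, restarted GCR converges without breakdown for every $n$, by [11, Theorem 3.10]. Theorem 2.5 gives $\|r_j\|\le18\|e_0\|/(kj^{1/4})$ for every $k$. For $k=1$, Theorem 3.5 gives the order $\|e_0\|/\sqrt j$. Both bounds are uniform in $n$ and $P$.

## 5 Concluding remark

Under the convergence conditions of [11], restarted GMRES and GCR converge at a rate that depends on the matrix only through $c$. The worst-case residual is of order $\|e_0\|/(kc\sqrt j)$ if $k=1$ or if $A_{11}$ is normal. The universal constants produced by our proofs of these two results are very large, and we have not tried to reduce them.

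For $k\ge2$ and nonnormal $A_{11}$, we have not determined the optimal exponent. By (2.7), a uniform bound on the errors would give the exponent $1/2$. The proof of Lemma 3.4 uses the same numbers $\alpha_j$ to measure both the time in $\exp(-sA)$ and the possible growth in Lemma 3.1. For longer cycles, these roles are played by $\operatorname{tr}G$ and $\|G\|_F$, and the second can be much larger than the first.
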